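# The Cost of a Loop in a Distributed Algorithm for Networked Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The belief propagation solver of Zhang, Cai and Fu is exact on a tree after $d$ iterations, where $d$ is the diameter, however ill-conditioned the system is. We ask how many iterations each loop adds. We consider generalized diagonally dominant systems, scaled to be weakly diagonally dominant, and take the worst relative max-norm error over right-hand sides and off-diagonal signs. For every such system, we determine up to absolute constants the number of iterations needed to halve the error. We then bound this number using the number $c$ of independent loops and a conditioning parameter $\kappa$. For symmetric matrices the bound is $O(\ell+c\kappa)$, where $\ell$ is the length of a longest simple path. On every fixed loopy graph, the largest cumulative error over symmetric matrices is $(2(c-1)+o(1))\kappa$ as $\kappa\to\infty$. Without symmetry, the coefficient lies between $\max\{\mu,2(c-1)\}$ and $\mu+2(c-1)$, where $\mu$ is the largest number of edges in a subgraph with even degrees. In this limit, the worst symmetric systems pay only for the number of loops, whereas nonsymmetric systems also pay for their length.**

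## I. Introduction

Least squares estimation over a network leads to a sparse linear system in which each node holds one equation and needs one unknown. Every iteration of a distributed solver costs a round of communication, so it is important to know how the number of iterations depends on the network.

Gaussian belief propagation (BP) solves symmetric systems under diagonal dominance [2] and, more generally, under walk-summability [3]. It was extended to nonsymmetric generalized diagonally dominant systems by Zhang, Cai and Fu [1] and by Fanaskov [4]. In [1], the convergence rate is bounded by the largest geometric-mean node gain of a simple cycle. This is developed in [5], which also gives a recursive error bound and extends to nonsymmetric matrices the spectral radius bound known from [6]. Finer results exist for special networks. The convergence rate of consensus propagation on regular graphs is characterized in [7]. For Laplacian systems, [8] expresses the error through random walks on the unwrapped tree and analyzes regular graphs.

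Two observations in [1] lead to our question. On a tree, $d$ iterations suffice even if the dominance is arbitrarily weak. On loopy graphs, the simulations suggest that the *number* of loops governs the convergence. Neither the cycle gain nor the spectral radius counts loops. What does one loop cost?

We answer this for the worst-case max-norm error defined in Section II. Theorem 1 gives the iteration count of each system, up to absolute constants, in terms of the limiting messages. Theorem 2 bounds it by the total size of a flow on the original graph plus a term proportional to $c\kappa$. For symmetric matrices the flow has size at most $\ell$, whatever the weights. Theorem 3 treats each fixed loopy graph as $\kappa\to\infty$. It finds the exact coefficient of $\kappa$ in the worst cumulative error for symmetric matrices, and finds it within a factor of two for nonsymmetric ones. As an application, a network of unit-variance relative measurements with a unit-variance anchor needs $O((c+1)d)$ iterations per binary digit. There are such networks that need order $cd$ iterations to halve the error.

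The unwrapped tree comes from [2], and the random walk view of the error follows [3] and [8]. Identity (8) below is a version, for killed walks, of the classical formulas for the speed of a walk on a tree; see [9]. The loop count in Theorem 2 is suggested by degree counts for wired spanning forests [10]. Related hitting-time bounds, in terms of volume growth, are due to Virág [11].

## II. Problem Formulation and Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes, $m$ edges and diameter $d$. The set of neighbors of $u$ is $\mathcal N_u$. We use three more graph parameters:

- $c=m-n+1$ is the number of independent loops;
- $\ell$ is the largest number of edges in a simple path;
- $\mu$ is the largest number of edges in an *even* subgraph, that is, one whose degrees are all even.

A uniformly random even subgraph contains each edge that lies on a loop with probability $1/2$, and contains no other edge. Hence $\mu$ is between one half of the number of such edges and that number.

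We solve $Ax=b$, where $A$ is real and $a_{uv}=0$ for distinct nonadjacent nodes. The solution is $x^*$. Put $w_{uv}=|a_{uv}|$ for $u\ne v$. Let $\bar A$ have diagonal entries $a_{uu}$ and off-diagonal entries $-w_{uv}$.

**Definition 1.** *The matrix $A$ is dominant if $\bar A$ is invertible and $g_u:=a_{uu}-\sum_{v\ne u}w_{uv}\ge0$ for all $u$. It is symmetrizable if $\bar A$ becomes symmetric after its rows are multiplied by suitable positive numbers.*

Every generalized diagonally dominant matrix becomes dominant under a scaling $D^{-1}AD$, and the algorithm commutes with this scaling [5, Lemma 3]. A symmetric matrix remains symmetrizable. Our results therefore cover all the systems of [1], in the corresponding weighted max-norm. From now on $A$ is dominant, and $\Gamma=\bar A^{-1}$.

**Definition 2.** *The conditioning parameter $\kappa$ and the flow size $\Phi$ of $A$ are*

$$\kappa=\max_{u\in\mathcal V,\ v\in\mathcal N_u}\Gamma_{uu}w_{uv},\qquad \Phi=\max_i\Phi_i,\qquad \Phi_i=\sum_{\{u,v\}\in\mathcal E}|\Gamma_{iu}w_{uv}-\Gamma_{iv}w_{vu}|. \tag{1}$$

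When $A=\bar A$ is the information matrix of a network of relative measurements, $\kappa$ is the largest ratio of a node's estimation variance to the noise variance of an incident link.

Let $\hat x_i(k)$ be the estimate of Algorithm 1 below. Let $e_i(k)$ be the supremum of $|\hat x_i(k)-x_i^*|/\|x^*\|_\infty$ over all $b\neq0$ and all signs of the off-diagonal entries. For $0<\varepsilon<1$, the *iteration count* and the *cumulative error* are

$$K(\varepsilon)=\min\{k\ge0:\max_ie_i(k)\le\varepsilon\},\qquad T=\max_i\sum_{k\ge0}e_i(k). \tag{2}$$

Lemma 1 shows that $e_i(k)$ is nonincreasing and is attained at $A=\bar A$. Thus our upper bounds hold for every sign pattern, and our lower bounds hold for nonpositive off-diagonal entries. Multiplying the equations by positive numbers changes neither the estimates nor the quantities in (1) and (2).

## III. Main Result

### A. Distributed Algorithm

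We recall the algorithm of [1].

**Algorithm 1**

**Initialization:** Set $a_{u\to v}(0)=a_{uu}$, $b_{u\to v}(0)=b_u$ and $\hat x_u(0)=b_u/a_{uu}$.

**Main loop:** For $k=1,2,\dots$, node $u$ sends to each $v\in\mathcal N_u$

$$a_{u\to v}(k)=a_{uu}-\sum_{z\in\mathcal N_u\setminus v}\frac{a_{uz}a_{zu}}{a_{z\to u}(k-1)},\qquad b_{u\to v}(k)=b_u-\sum_{z\in\mathcal N_u\setminus v}\frac{a_{uz}b_{z\to u}(k-1)}{a_{z\to u}(k-1)}.$$

The same expressions with sums over all of $\mathcal N_u$ define $\tilde a_u(k)$ and $\tilde b_u(k)$. The estimate is $\hat x_u(k)=\tilde b_u(k)/\tilde a_u(k)$.

### B. Error Analysis on the Unwrapped Tree

Consider the continuous-time walk on $\mathcal G$ that jumps from $u$ to $v$ at rate $w_{uv}$ and is killed at $u$ at rate $g_u$. A closed class without killing would make $\bar A$ singular. Hence the walk is killed almost surely, and its number of jumps has finite mean. We say that it *ends* at the node where it is killed.

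Started at $i$, the walk spends expected time $\Gamma_{iu}\le\Gamma_{uu}$ at $u$. Its expected number of jumps from $u$ to $v$ is therefore

$$U_{uv}=\Gamma_{iu}w_{uv}\le\kappa. \tag{3}$$

Let $\mathcal G_\infty$ be the full unwrapped tree rooted at $i$, whose nodes are the non-backtracking walks from $i$. Apart from the choice of root, it does not depend on $i$. Each of its nodes is a copy of a node of $\mathcal G$, with one neighbor for each neighbor of the original. The walk thus lifts to $\mathcal G_\infty$. Let $M$ be the largest depth that it reaches, and let $L$ be the depth at which it ends.

**Lemma 1.** *We have $e_i(k)=\mathbb P_i(M>k)$, attained at $A=\bar A$ and $x^*=\mathbf 1$. In particular, $T=\max_i\mathbb E_iM$.*

*Proof.* Let $A_k$ and $\bar A_k$ be the matrices copied from $A$ and $\bar A$ onto the nodes of depth at most $k$. Since the walk is killed almost surely, $\bar A_k$ is a nonsingular M-matrix. Comparing Neumann series gives $|A_k^{-1}|\le\bar A_k^{-1}$ entrywise.

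Algorithm 1 is Gaussian elimination of this tree system from the leaves to the root. By induction, its pivots are at least those of $\bar A_k$, which are positive. The copied vector $x^*$ satisfies the tree equations except for the missing terms from depth $k+1$. Hence

$$\hat x_i(k)-x_i^*=\sum_{u\text{ at depth }k}\ \sum_{v\text{ a child of }u}(A_k^{-1})_{iu}\,a_{uv}\,x_v^*.$$

The sum of $(\bar A_k^{-1})_{iu}w_{uv}$ over the same pairs is the probability of reaching depth $k+1$. This gives both the bound and the case of equality. ∎

The next lemma replaces the largest depth by the final depth. Its proof uses standard arguments of Ottaviani and Khas'minskii type.

**Lemma 2.** *Let $\tau=\max_i\mathbb E_iL$. Then*

$$\tau\le T\le2K(1/2)+1,\qquad K(\varepsilon)\le(3\tau+1)\lceil\log_2(1/\varepsilon)\rceil-1, \tag{4}$$

$$K(\varepsilon)\le(T+1)\,(1+\ln(1/\varepsilon)). \tag{5}$$

*Proof.* Put $p(k)=\max_i\mathbb P_i(M\ge k)$. Restarting the walk when it first reaches depth $j$ gives $p(j+k)\le p(j)p(k)$. With $N=K(1/2)+1$ we obtain
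$$T\le\sum_{k\ge1}2^{-\lfloor k/N\rfloor}=2N-1.$$
Also $L\le M$, which proves the first part of (4).

Now take $N=\lfloor3\tau\rfloor+1$. If $M\ge N$, let $L'$ be the distance from the first node visited at depth $N$ to the end node. Then $N\le L+L'$, so the strong Markov property gives
$$N\,\mathbb P_i(M\ge N)\le\tau+\tau\,\mathbb P_i(M\ge N).$$
Thus $p(N)\le1/2$, and the second part of (4) follows by submultiplicativity.

For (5), put $S_k=\mathbb E_i(M-k)^+=\sum_{j\ge k}e_i(j)$. Restarting at depth $k\ge1$ gives
$$S_k\le T\,\mathbb P_i(M\ge k)=T(S_{k-1}-S_k).$$
Hence $S_k\le Te^{-k/(T+1)}$. For $k\ge j:=\lfloor T\rfloor$, monotonicity gives $(j+1)e_i(k)\le S_{k-j}$. Therefore $e_i(k)\le e^{-(k-T)/(T+1)}$, which implies (5). ∎

Write $\bar a_{u\to v}(k)$ for the messages of Algorithm 1 applied to $\bar A$.

**Theorem 1.** *For every dominant $A$, the limits $\alpha_{uv}=\lim_kw_{uv}/\bar a_{u\to v}(k)$ exist and satisfy $\alpha_{uv}\alpha_{vu}<1$. Define*

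$$s_{uv}=\frac{\alpha_{uv}(1-\alpha_{vu})}{1-\alpha_{uv}\alpha_{vu}},\qquad\lambda_u=\sum_{v\in\mathcal N_u}w_{uv}(1-2s_{vu}). \tag{6}$$

*Then*

$$\tau=\|\bar A^{-1}\lambda\|_\infty\qquad\text{and}\qquad\frac{\tau-1}2\le K(1/2)\le3\tau. \tag{7}$$

*Proof.* An edge $\{u,v\}$ divides $\mathcal G_\infty$ into the side of $u$ and the side of $v$. By the Schur complement formula, $1/\bar a_{u\to v}(k)$ is the expected time that the walk from $u$ spends at $u$ before it hits $v$ or moves more than $k$ edges from $u$. This time increases with $k$ and is at most $\Gamma_{uu}$. So $\alpha_{uv}$ exists and is the probability that the lifted walk from $u$ ever hits $v$. Since the walk makes finitely many jumps, $\alpha_{uv}\alpha_{vu}<1$.

Let $s'_{uv}$ be the probability that the walk from $u$ ends on the side of $v$. Then $s'_{uv}=\alpha_{uv}(1-s'_{vu})$ and $s'_{vu}=\alpha_{vu}(1-s'_{uv})$. Solving these equations shows that $s'_{uv}=s_{uv}$.

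Follow the distance from the current node to the end node. It starts at $L$ and finishes at $0$. A jump from $u$ to $v$ raises it by one if the walk ends on the side of $u$, and lowers it by one otherwise. Given the history up to and including that jump, the expected decrease is $1-2s_{vu}$. Summing over all jumps gives

$$\mathbb E_iL=\sum_u\sum_{v\in\mathcal N_u}U_{uv}(1-2s_{vu})=(\Gamma\lambda)_i. \tag{8}$$

Together with (4), this proves (7). ∎

### C. Convergence Analysis for Loopy Graphs

We now bound $\tau$ without reference to the messages. For an edge $\{u,v\}$, put
$$J_{uv}=1-s_{uv}-s_{vu}=(1-\alpha_{uv})(1-s_{vu})\ge0.$$
Since $|1-2s_{uv}|\le1$ for both orientations, all $p,q\ge0$ satisfy

$$p(1-2s_{vu})+q(1-2s_{uv})\le2J_{uv}\min\{p,q\}+|p-q|. \tag{9}$$

We also use two standard facts about flows [12].

**(F1)** A flow is a sum of flows along simple paths and simple cycles, all oriented in agreement with it. The total value of the paths is the sum of the positive divergences.

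**(F2)** The circulations $F$ with $|F|\le1$ on each edge form a polytope with integral vertices. Each vertex is supported on an even subgraph. By convexity, every such $F$ satisfies $\sum_{e\in\mathcal E}|F_e|\le\mu$.

**Theorem 2.** *Every dominant $A$ satisfies*

$$\Phi\ \le\ \tau\ \le\ \Phi+2\min\{\Phi,d\}+2c\kappa. \tag{10}$$

*Moreover, $\Phi\le\ell+\mu\kappa$ in general, and $\Phi\le\ell$ if $A$ is symmetrizable. In the symmetrizable case,*

$$K(\varepsilon)\le(3\ell+6d+6c\kappa+1)\lceil\log_2(1/\varepsilon)\rceil. \tag{11}$$

*Proof.* Fix the starting node $i$. Let $F_{uv}=U_{uv}-U_{vu}$ be the expected net number of crossings from $u$ to $v$, so that $\Phi_i=\sum_e|F_e|$.

*Step 1: the lower bound.* Erasing backtracks from the walk leaves a walk with $L$ edges and preserves every net crossing number. The absolute values of these numbers therefore sum to at most $L$. Hence $\Phi_i\le\mathbb E_iL$.

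*Step 2: reduction of the upper bound.* Let $\Delta$ be the expected distance in $\mathcal G$ from $i$ to the end node. Then $\Delta\le d$, and
$$\Delta=\sum_{\{u,v\}\in\mathcal E}F_{uv}\big(\operatorname{dist}(i,v)-\operatorname{dist}(i,u)\big)\le\Phi_i.$$
By (8) and (9), it suffices to prove

$$\sum_{\{u,v\}\in\mathcal E}J_{uv}\min\{U_{uv},U_{vu}\}\le c\kappa+\Delta. \tag{12}$$

Let $\mathcal S$ be a breadth-first spanning tree of $\mathcal G$ rooted at $i$. Let $\mathcal S_v$ consist of $v$ and its descendants. The nodes of $\mathcal G_\infty$ are partitioned into copies of $\mathcal S$. Fix one copy and name its nodes by their originals. Exactly $2c$ edges $(z,z')$ leave this copy, one for each orientation of each edge outside $\mathcal S$. For such an edge, let $h_{zz'}(u)$ be the probability that the walk from $u$ ends beyond it. In particular, $h_{zz'}(z)=s_{zz'}$.

Let $v$ be a child of $u$ in $\mathcal S$. Then $J_{uv}$ is the probability of ending on the side of $v$ when starting from $v$, minus the same probability when starting from $u$. That side consists of the fixed copy of $\mathcal S_v$ and the branches beyond the edges $(z,z')$ with $z\in\mathcal S_v$. So $J_{uv}=J'_{uv}+J''_{uv}$, where

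$$J'_{uv}=\sum_{(z,z'):\,z\in\mathcal S_v}\big(h_{zz'}(v)-h_{zz'}(u)\big),\qquad J''_{uv}=\beta(v)-\beta(u),$$

and $\beta(\cdot)$ is the probability of ending in the fixed copy of $\mathcal S_v$. All these differences are nonnegative, because the walk from $u$ must pass through $v$ to reach the side of $v$.

*Step 3: the contribution of the loops.* Sum $J'$ over the edges of $\mathcal S$. The terms belonging to a fixed $(z,z')$ telescope along the path from $i$ to $z$, giving $h_{zz'}(z)-h_{zz'}(i)\le s_{zz'}$. Hence

$$\sum_{e\in\mathcal S}J'_e+\sum_{e\notin\mathcal S}J_e\le\sum_{\{z,z'\}\notin\mathcal S}(s_{zz'}+s_{z'z}+J_{zz'})=c.$$

By (3), these terms contribute at most $c\kappa$ to (12).

*Step 4: the contribution of the spanning tree.* Let $\beta_0$ be the probability that the walk from $v$ ends in the fixed copy of $\mathcal S_v$ without visiting $u$. Then $\beta(v)=\beta_0+\alpha_{vu}\beta(u)$, so $J''_{uv}\le\beta_0$.

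The product $U_{uv}\beta_0$ is the expected number of jumps along copies of $(u,v)$ after which the walk never returns to that copy of $u$ and ends in the adjacent copy of $\mathcal S_v$. There is at most one such jump, since the end node determines the copy and the jump is the last departure from its node $u$. There is none unless the walk on $\mathcal G$ ends in $\mathcal S_v$. Therefore

$$\sum_{(u,v)\in\mathcal S}J''_{uv}U_{uv}\le\sum_{v\ne i}\mathbb P_i(\text{the walk on }\mathcal G\text{ ends in }\mathcal S_v)=\Delta.$$

This proves (12), and hence (10).

*Step 5: the flow size.* The divergence of $F$ at $u$ is $\mathbf 1_{u=i}-\mathbb P_i(\text{the walk ends at }u)$. In the decomposition (F1), the paths thus have total value at most one and contribute at most $\ell$ to $\Phi_i$. The cycles form a circulation bounded on each edge by $|F_e|\le\kappa$. By (F2), they contribute at most $\mu\kappa$.

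If $A$ is symmetrizable, scale the rows so that $\bar A$ is symmetric. Then $F_{uv}=w_{uv}(\Gamma_{iu}-\Gamma_{iv})$ flows from larger to smaller values of $\Gamma_{i\cdot}$, so no cycles occur and $\Phi\le\ell$. Finally, (11) follows from (4) and (10). ∎

### D. Worst-Case Convergence Rate Analysis

The next theorem shows that the dependence on $c$ and $\mu$ is necessary on every graph, and identifies the leading constant in the symmetric case.

**Theorem 3.** *Fix $\mathcal G$ with $c\ge1$, and fix $0<\varepsilon<1$. Consider either of the following classes of dominant matrices on $\mathcal G$:*

- *the symmetrizable matrices, with $\gamma_-=\gamma_+=2(c-1)$;*
- *all dominant matrices, with $\gamma_-=\max\{\mu,2(c-1)\}$ and $\gamma_+=\mu+2(c-1)$.*

*Let $T^*(t)$ and $K^*(t,\varepsilon)$ be the suprema of $T$ and $K(\varepsilon)$ over the members of the class with $\kappa\le t$. Then, as $t\to\infty$,*

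$$\gamma_--o(1)\le\frac{T^*(t)}t\le\gamma_++o(1), \tag{13}$$

$$\gamma_-\ln\frac1\varepsilon-o(1)\le\frac{K^*(t,\varepsilon)}t\le\gamma_+\Big(1+\ln\frac1\varepsilon\Big)+o(1). \tag{14}$$

*The lower bounds hold already for matrices with $a_{uv}<0$ and $a_{vu}<0$ on every edge, which can be taken symmetric in the first class.*

*Proof.* Call rates $w$ *balanced* if $\sum_vw_{uv}=\sum_vw_{vu}$ for all $u$. Let $\theta_u(w,\delta)$ denote $\mathbb E_uL$ for the walk with rates $w$ and constant killing rate $\delta>0$.

By (5), the upper bound in (14) follows from that in (13). To prove the latter, take any sequence of matrices in the class with $\kappa\le t$ and $t\to\infty$. It is enough to find a subsequence along which $\limsup T/t\le\gamma_+$.

*Step 1: limiting rates.* Multiply row $u$ by $\Gamma_{uu}/t$. Afterwards $\Gamma_{uu}=t$ and $w_{uv}\le1$ for all $u,v$. Pass to a subsequence along which $w\to w^\infty$.

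The diagonal of $\Gamma\bar A=I$ reads $t\,a_{uu}-\sum_v\Gamma_{uv}w_{vu}=1$. Since $\Gamma_{uv}\le t$,
$$\sum_vw_{uv}\le a_{uu}\le\sum_vw_{vu}+1/t.$$
In the limit, the outgoing rate at each node is at most the incoming rate. Their totals over all nodes agree, so $w^\infty$ is balanced.

For a symmetrizable matrix, start from the row scaling in which $\bar A$ is symmetric. There
$$g_u\Gamma_{uu}+\sum_vw_{uv}(\Gamma_{uu}-\Gamma_{vu})=1,$$
and every term is nonnegative. As $\Gamma_{vu}=\Gamma_{uv}\le\Gamma_{vv}$, we get $w_{uv}(\Gamma_{uu}-\Gamma_{vv})\le1$, and likewise with $u$ and $v$ exchanged. After the normalization this says $|w_{uv}-w_{vu}|\le1/t$. So $w^\infty$ is symmetric in this case.

*Step 2: cutting the walk into pieces.* Fix $\delta>0$. Continue the lifted walk beyond its killing time $\zeta$. Let $\sigma_0=0$, and let $\sigma_1<\sigma_2<\cdots$ be an independent Poisson process of rate $\delta$. Let $L_r$ be the distance between the positions at times $\sigma_r$ and $\sigma_{r+1}$, and let $N_r$ be the number of jumps between these times. The triangle inequality gives

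$$M\le\sum_{r:\,\sigma_r<\zeta}L_r+\Big(\sum_{r:\,\sigma_r<\zeta}N_r^2\Big)^{1/2}.$$

The expected number of $r\ge1$ for which $\sigma_r<\zeta$ and the walk is at a copy of $u$ at time $\sigma_r$ equals $\delta\Gamma_{iu}\le\delta t$. Given the history at such a time, $L_r$ has mean $\theta_u(w,\delta)$. The total jump rate is at most $n$, so $N_r$ is dominated by a geometric variable whose second moment is a constant $C=C(n,\delta)$. Thus

$$T\le\sqrt C+\delta t\sum_u\theta_u(w,\delta)+\sqrt{C(1+n\delta t)}.$$

The function $\theta_u(\cdot,\delta)$ is continuous on rates in $[0,1]$. Indeed, it is a sum over finite trajectories of continuous functions, and the same geometric bound makes the sum converge uniformly. Hence, for every $\delta>0$,

$$\limsup\frac Tt\le\delta\sum_u\theta_u(w^\infty,\delta). \tag{15}$$

*Step 3: the limit $\delta\to0$.* Write $w$ for $w^\infty$, and delete the edges with $w_{uv}=w_{vu}=0$. We treat each remaining component $\mathcal H$ separately. If $\mathcal H$ is a tree, then $\theta_u\le n$ on $\mathcal H$, and its contribution to (15) tends to zero.

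Suppose that $\mathcal H$ has $c_{\mathcal H}\ge1$ independent loops. Its matrix, with rates $w$ and killing rate $\delta$, has all column sums equal to $\delta$, by balance. Its inverse therefore has column sums $1/\delta$. Summing (8) over the starting node and applying (9) with $w\le1$ gives

$$\delta\sum_{u\in\mathcal H}\theta_u=\sum_{u,v\in\mathcal H}w_{uv}(1-2s_{vu})\le\sum_{\{u,v\}\in\mathcal H}\big(2J_{uv}+|w_{uv}-w_{vu}|\big). \tag{16}$$

A walk from $u$ ends either at $u$ or on the side of exactly one neighbor. So $\sum_vs_{uv}=1-\mathbb P_u(L=0)$, and

$$\sum_{\{u,v\}\in\mathcal H}J_{uv}=c_{\mathcal H}-1+\sum_{u\in\mathcal H}\mathbb P_u(L=0). \tag{17}$$

We claim that $\mathbb P_u(L=0)\to0$. On the infinite unwrapped tree of $\mathcal H$ rooted at $u$, let $f(y)$ be the probability that the walk from $y$ ends at the root. The rates are bounded and balanced, so the transition probabilities without killing are doubly stochastic. Hence $\sum_yf(y)=1$. Also
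$$\delta f(y)+\sum_zw_{yz}(f(y)-f(z))=\delta\mathbf 1_{y=u}.$$
Multiplying by $f(y)$, summing and using balance yields
$$\tfrac12\sum_{y,z}w_{yz}(f(y)-f(z))^2\le\delta.$$
Thus $f(y)-f(u)\to0$ for each fixed $y$. Since the tree is infinite and $\sum_yf(y)=1$, it follows that $f(u)\to0$, as claimed.

The sum of $c_{\mathcal H}-1$ over the loopy components is at most $c-1$. By balance, $w_{uv}-w_{vu}$ is a circulation bounded by one. Its absolute values sum to at most $\mu$ by (F2), and they vanish in the symmetrizable case. Now (15)–(17) give $\limsup T/t\le\gamma_+$.

*Step 4: the lower bounds.* We use two choices of positive balanced rates.

(a) All rates equal one.

(b) Orient a largest even subgraph so that in-degree equals out-degree at each node. Give its arcs rate one, and give all other arcs rate $\eta\in(0,1)$.

In both cases take $A=\bar A$ and $g_u=\delta$. Without killing, the walk on $\mathcal G$ converges exponentially fast to the uniform distribution. So $\Gamma_{uu}\le1/(n\delta)+C'$, with $C'$ independent of $\delta$. Choosing $1/(n\delta)=t-C'$ ensures $\kappa\le t$.

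The depth of the unkilled lifted walk at time $s$ is at least
$$Z_s=\int_0^s\varphi(X_r)\,dr+Y_s,$$
where $X$ is the walk on $\mathcal G$, $Y$ is a martingale with variance $O(s)$, and $\varphi$ is as follows.

In case (a), the depth has drift $|\mathcal N_u|-2$ away from the root and a larger drift at the root. We take $\varphi(u)=|\mathcal N_u|-2$. In case (b), let $Z_s$ be the net number of crossings of the oriented arcs. This is at most the depth, because backtracks cancel. Its drift $\varphi(u)$ is $1-\eta$ times the out-degree of $u$ in the oriented subgraph. Thus $\gamma:=\sum_u\varphi(u)$ equals $2(c-1)$ in case (a) and $(1-\eta)\mu$ in case (b).

There is nothing to prove if $\gamma=0$. Otherwise, the ergodic theorem gives $Z_s/s\to\gamma/n$ in probability. The killing time is independent of the walk and exponential with mean $n(t-C')$. Hence, for every $y>0$,
$$\liminf_{t\to\infty}\mathbb P_i(M>yt)\ge e^{-y/\gamma}.$$
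Lemma 1 gives $\liminf K(\varepsilon)/t\ge\gamma\ln(1/\varepsilon)$, and Fatou's lemma gives $\liminf T/t\ge\gamma$. Letting $\eta\to0$ completes the proof. ∎

## IV. Examples

The following examples are evaluated analytically.

*Relative measurements.* Suppose that each edge measures $x_u-x_v$ with unit noise variance, and at least one node, an anchor, measures its own state with variance at most one. Then $A$ is the graph Laplacian plus $\operatorname{diag}(g)$, with $\max_ug_u\ge1$. Here $\Gamma_{uu}$ is the effective resistance from $u$ to the ground, so $\kappa\le d+1$. A simple path consists of at most $c$ edges outside a breadth-first tree and at most $c+1$ paths inside it, so $\ell\le2d(c+1)+c$. By (11),

$$K(\varepsilon)\le21\,(c+1)\,d\,\lceil\log_2(1/\varepsilon)\rceil,$$

whatever the number of nodes.

The product $cd$ is necessary. For $c\ge1$ and $d\ge2$, take a path of $d-1$ edges, with a single anchor $g=1$ at one end. Attach $c$ triangles at the other end $i$. This graph has $c$ loops and diameter $d$. We have $\Gamma_{ii}=d$, and $\Gamma_{iu}=1$ when $u$ is the anchor. All other nodes have degree two. The drift of the depth, computed in Step 4 above, gives
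$$\tau\ge\sum_u\Gamma_{iu}(|\mathcal N_u|-2)=(2c-1)d-1.$$
By (7), $K(1/2)\ge(c-\frac12)d-1$.

*Comparison with the gain and spectral bounds.* On a ring of $n$ nodes, let $A$ be the Laplacian plus $n^{-2}I$. Under any scaling $D$, the node gains of [1] and [5] are
$$\rho_u=\frac{D_{u-1}+D_{u+1}}{(2+n^{-2})D_u}.$$
By the arithmetic–geometric mean inequality, their geometric mean is at least $2/(2+n^{-2})$, which is also the spectral radius bound. Both rate bounds therefore require order $n^2$ iterations per digit.

In contrast, each row of $\Gamma$ has average $n$. Its entries differ by at most one across an edge, because $F$ is a sum of path flows of total value at most one. So $\kappa\le3n/2$, and Theorem 2 gives $\tau\le5n$. Fast convergence on this regular example is in line with [7]. Theorem 2 needs neither regularity nor equal weights.

*The price of asymmetry.* If $\mathcal G$ has exactly one loop, of length $h$, Theorem 3 gives $T^*(t)=o(t)$ for symmetrizable matrices and $T^*(t)=(h+o(1))t$ for all dominant matrices. More generally, replacing every edge of a loopy graph by a path of $h$ edges preserves $c$ and multiplies $\mu$ by $h$. The symmetric coefficient is unchanged, while the nonsymmetric one grows linearly in $h$.

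## V. Conclusion

For every dominant system, the worst-case number of iterations that Algorithm 1 needs to halve the max-norm error is $\|\bar A^{-1}\lambda\|_\infty$, up to absolute constants. This quantity lies between $\Phi$ and $3\Phi+2c\kappa$. On a fixed loopy graph with $\kappa\to\infty$, each loop after the first adds $2\kappa$, to leading order, to the worst cumulative error of symmetric systems. Nonsymmetric systems can drive a circulation around the loops, and their worst case is proportional to the number of edges on loops. For $c\ge2$ we have determined the nonsymmetric coefficient only within a factor of two, and its exact value remains open.
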